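\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{framed}
\usepackage[british]{babel}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{myrule}{Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vN}{\mathsf{N}}
\newcommand{\vO}{\mathsf{O}}
\newcommand{\vP}{\mathsf{P}}
\newcommand{\num}[1]{\langle #1\rangle}

\title{Periodicity and fairness in prudent\\ three-player subtraction games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Edixhoven and Kosters assign a simple value to every short game played by three prudent players. We ask whether these values eventually repeat in a subtraction game on one heap with a finite set of moves, as the values of the two-player game do. We show that each individual value occurs on an ultimately periodic set of heap sizes, which can be computed. Nevertheless, the sequence of values need not be ultimately periodic or arithmetic periodic, because these games can simulate counter machines. It is undecidable whether the sequence is ultimately periodic. It is also undecidable whether the game is asymptotically fair, meaning that its values, read as lotteries, give each player a chance of winning that tends to $1/3$.
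\end{abstract}

\section{Introduction}

Larsson and W\"astlund~\cite{lw} describe the two-player game of taking matches from a heap as follows:

\smallskip

\hspace{6pt}\textit{If the set of numbers that one is allowed to remove from the heap is finite, then the set of P-positions will ultimately become periodic. [\ldots] Finding the period may require a tedious computation, but the game cannot in principle embrace any mysteries.}

\smallskip

This periodicity goes back to Golomb~\cite{golomb}. The survey by Larsson and Saha~\cite{survey} and the paper by Mikl\'os and Post~\cite{miklospost} discuss how long the periods can be. With three players one needs an assumption about their behaviour. Li~\cite{li} lets them rank the possible winners, Krawec~\cite{krawec} analyses certain subtraction games under a convention that always selects one winner, and Propp~\cite{propp} asks only who can win against both opponents together. Each of these theories has finitely many outcome classes, so periodicity survives by the pigeonhole principle. The \emph{prudent} players of Edixhoven and Kosters~\cite{ek} are different: they favour neither opponent, and they give rise to infinitely many \emph{simple values}. We ask what becomes of periodicity under prudent play. As far as we know, this question has not been considered before.

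The answer has two sides. For every finite subtraction set, every single simple value recurs in an ultimately periodic way (Theorem~\ref{thm:levels}). Yet from any counter machine we can compute a finite subtraction set whose values are ultimately periodic if the machine halts, and whose game is aperiodic and asymptotically fair if it does not (Theorem~\ref{thm:main}). Thus neither periodicity nor fairness is decidable.

The closest earlier results are those of Fink~\cite{fink} and of Larsson and W\"astlund~\cite{lw}, who simulate cellular automata by two-player games on three or more heaps. We borrow two ideas from Fink: placing the gates of a circuit so that their differences can serve as moves, and neutralising all other positions by letting them move to a small periodic set. In those games the additional heaps provide the memory. Here there is one heap, and the memory is held in the values. Moreover, with three players a move to a certain win is not the only way to neutralise a position, and the periodic set that we use instead has to be regenerated as the values change.

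Section~\ref{sec:prudent} recalls prudent play, and Section~\ref{sec:subtraction} applies it to subtraction games. Section~\ref{sec:simulation} contains the simulation. We derive the results on periodicity in Section~\ref{sec:results} and list some remaining questions in Section~\ref{sec:conclusions}.

\section{Prudent three-player games}
\label{sec:prudent}

Players 1, 2 and 3 move in cyclic order, and the last player to move wins. A \emph{simple value} $a_i$ has a \emph{base} $a\in\{1,2,3\}$ and an \emph{exponent} $i\geq0$. The value $a_0$ is a win for player $a$. For $i\geq1$, the value $a_i$ means that player $a$ has to choose between $b_{i-1}$ and $c_{i-1}$, where $b$ and $c$ are the other two players.

Let the \emph{rank} of $a_i$ for player $p$ be $i$ if $a=p$, and $i+1$ otherwise. In these terms, the ordering and the merging of values in~\cite[Section~4.5]{ek} read as follows. We take this as the definition of prudent play.

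\begin{framed}
\begin{myrule}
\label{rule:prudent}
A prudent player $p$ orders the ranks, from worst to best, as
\[
1,\ 3,\ 5,\ \ldots,\ 6,\ 4,\ 2,\ 0,
\]
and keeps only the options of the best available rank $r$. If these all have the same value, the position has that value. Otherwise it has value $p_r$.
\end{myrule}
\end{framed}

It helps to read $a_i$, for $i\geq1$, as a fair coin toss between $b_{i-1}$ and $c_{i-1}$. By induction on $i$, a player for whom a value has rank $r$ then wins with probability
\begin{equation}
\label{eq:share}
\tfrac13+\tfrac23\left(-\tfrac12\right)^r .
\end{equation}
We call this the player's \emph{share}. So a prudent player maximises their own share and, subject to this, treats the two opponents as equally as possible. The exponent measures how close a position is to being fair.

Our games are impartial. In each position we therefore number the players starting from the one to move, and we write $\vN_i,\vO_i,\vP_i$ for $1_i,2_i,3_i$, after Propp's Next, Other and Previous player~\cite{propp}. A position without moves has value $\vP_0$. The player who chooses an option is the Previous player of that option, so \emph{from now on, rank means rank for player~3}:
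\[
\vP_i\text{ has rank }i,\qquad \vN_i\text{ and }\vO_i\text{ have rank }i+1 .
\]
A value is \emph{good} if its rank is even, and \emph{bad} otherwise. For a finite non-empty set $X$ of values, let $\bigvee X$ be the result of Rule~\ref{rule:prudent} for $p=3$. Let $\sigma$ rotate the base, $\vP\to\vN\to\vO\to\vP$, and keep the exponent. A position whose options have the values $X$ then has value
\[
[X]=\sigma\bigvee X .
\]

For $f\geq0$, call a value \emph{$f$-weak} if it is $\vN_{2f}$ or if it is bad with rank less than $2f$. An $f$-weak value is also $(f+1)$-weak. The following facts are immediate from Rule~\ref{rule:prudent}.

\begin{enumerate}[label=(F\arabic*)]
\item The operation $\vee$ is associative, commutative and idempotent. Indeed, it is the least upper bound when values are ordered by preference and $\vP_r$ is placed above $\vN_{r-1}$ and $\vO_{r-1}$. The exponent of $\bigvee X$ is at least that of each best member of $X$.
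\item Suppose that $X$ contains a good value, and let $2i$ be the least rank of a good value in $X$. Then $[X]$ is $\vO_{2i-1}$ if $\vN_{2i-1}$ is the only member of rank $2i$, it is $\vP_{2i-1}$ if $\vO_{2i-1}$ is the only such member, and it is $\vN_{2i}$ otherwise.
\item If $y$ is $f$-weak, and $x$ is good or has exponent greater than $2f$, then $x\vee y=x$.
\end{enumerate}

\section{Subtraction games}
\label{sec:subtraction}

A \emph{subtraction game} is given by a finite non-empty set $S$ of positive integers. A move takes a heap of size $n$ to a heap of size $n-s\geq0$ with $s\in S$. In that case we say that $n$ \emph{sees} $n-s$. The values are $v_S(n)=\vP_0$ for $n<\min S$, and
\[
v_S(n)=\bigl[\{v_S(n-s) : s\in S,\ s\leq n\}\bigr]\qquad\text{for }n\geq\min S .
\]

A sequence is \emph{ultimately periodic} if it is periodic from some point onwards, and a set of heap sizes is ultimately periodic if its indicator sequence is. We call $v_S$ \emph{arithmetic periodic} if there are $p\geq1$ and $k\geq0$ such that, for all large $n$, the value $v_S(n+p)$ is $v_S(n)$ with its exponent raised by $k$. The game is \emph{asymptotically fair} if the exponent of $v_S(n)$ tends to infinity. By~\eqref{eq:share}, this says that all three shares tend to $1/3$.

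Small games behave well. In checking the examples, note that raising all exponents by 2 commutes with Rule~\ref{rule:prudent}.

\begin{framed}
\begin{example}
For $S=\{1\}$ the values are $\vP_0,\vN_0,\vO_0$, repeated forever.
\end{example}

\begin{example}
For $S=\{1,2\}$ the values begin
\[
\vP_0,\vN_0,\vN_0,\vO_0,\vN_1,\vO_1,\vN_2,\vP_1,\vO_2,\quad \vP_2,\vN_2,\ldots
\]
The last two are the first two with the exponents raised by 2. Hence the sequence is arithmetic periodic with period 9, and the game is asymptotically fair.
\end{example}

\begin{example}
For $S=\{1,3\}$ the values begin
\begin{gather*}
\vP_0,\vN_0,\vO_0,\vN_0,\vO_0,\vP_0,\vN_0,\vN_1,\vN_0,\vO_0,\vO_1,\vP_1,\vN_1,\vN_2,\vO_2,\vO_1,\vP_1,\\
\vP_2,\vN_2,\vO_2,\ldots
\end{gather*}
so the same holds with period 17.
\end{example}
\end{framed}

\section{Simulating a counter machine}
\label{sec:simulation}

We first show how to compute with the operations $\sigma$ and $\vee$. We then turn a counter machine into a network of gates, and place copies of that network along a heap.

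\subsection{Arithmetic on simple values}

A \emph{term} is an expression built from variables using $\sigma$ and $\vee$. By (F1), the exponent of a term is at least the least exponent of its arguments. We encode a number $z\in\mathbb N=\{0,1,\ldots\}$ as the good value $\num z=\vP_{2z}$, and use three terms throughout:
\[
\iota(x)=\sigma x\vee\sigma^2x,\qquad \nu(x)=x\vee\iota(x),\qquad \theta(x,y)=\sigma^2(\sigma x\vee\sigma^2y).
\]
We have $\iota(\vP_i)=\vP_{i+1}$, so $\iota^2\num z=\num{z+1}$. For odd $i$, the term $\iota$ exchanges $\vN_i$ and $\vO_i$. The term $\nu$ sends every value of exponent $i$ to $\num{\lceil i/2\rceil}$. Finally, $\theta$ is a test. From $\theta(\num z,\num{z+b})=\sigma^2(\vN_{2z}\vee\vO_{2z+2b})$ we get
\begin{equation}
\label{eq:test}
\theta(\num z,\num{z+b})=
\begin{cases}
\vO_{2z+1},\text{ which is good}, & \text{if } b=0,\\
\vN_{2z+2b},\text{ which is bad}, & \text{if } b>0.
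\end{cases}
\end{equation}

No term lowers the least exponent. To be able to subtract, we measure all numbers from a moving origin $z$.

\begin{framed}
\begin{definition}
A function $F\colon\mathbb N^d\to\mathbb N$ is \emph{realisable with delay $\delta$} if there is a term $\tau_F$ such that, for all $z,x_1,\ldots,x_d\in\mathbb N$,
\[
\tau_F(\num z,\num{z+x_1},\ldots,\num{z+x_d})=\num{z+\delta+F(x_1,\ldots,x_d)} .
\]
\end{definition}
\end{framed}

\begin{framed}
\begin{theorem}
\label{thm:arithmetic}
The constants, the projections, $x+1$ and $\max(x-1,0)$ are realisable. The realisable functions are closed under composition and under definitions of the form ``if $b=0$ then $x$ else $y$''. A function that is realisable with some delay is realisable with every greater delay.
\end{theorem}

Applying $\iota^2$ raises the delay by one. To compose functions, give the inner ones a common delay $\delta$, and give the outer one the origin $\num{z+\delta}=\iota^{2\delta}\num z$. Constants, projections and $x+1$ are realised with delay 0 by powers of $\iota^2$.

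Since $\vee$ takes the greater of two bad ranks,
\[
\iota\bigl(\iota\num{z+x}\vee\iota\num{z+y}\bigr)=\num{z+1+\max(x,y)} .
\]
So $\max$ is realisable. A term that realises $\max(x,1)$ with delay $\delta$ also realises $\max(x-1,0)$, with delay $\delta+1$.

Next, $\sigma\iota\num z\vee\sigma^2\iota\num{z+b}=\vN_{2z+1}\vee\vO_{2z+2b+1}$ equals $\vP_{2z+2}$ if $b=0$, and $\vN_{2z+1}$ if $b>0$. Applying $\iota$ and then $\nu$ gives $\num{z+2}$ and $\num{z+1}$, respectively. This realises, with delay 1, the function $E$ with $E(0)=1$ and $E(b)=0$ for $b>0$.

By~\eqref{eq:test}, the term $\nu\bigl(\iota^2\num{z+x}\vee\theta(\num z,\num{z+b})\bigr)$ equals $\num{z+1}$ if $b=0$, and $\num{z+1+x}$ if $b>0$. This realises the function $G$ with $G(x,0)=0$ and $G(x,b)=x$ for $b>0$. Finally, ``if $b=0$ then $x$ else $y$'' is $\max\bigl(G(x,E(b)),G(y,b)\bigr)$. \qed
\end{framed}

\subsection{Running the machine}
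\label{sec:running}

A \emph{counter machine} has finitely many states, numbered from 0, and finitely many counters. It starts in state 0 with all counters zero. In each non-halting state it either increments a counter and goes to a given state, or tests a counter for zero, decrements it if it is positive, and goes to a state that depends on the test. It is undecidable whether such a machine halts, and this problem is $\Sigma^0_1$-complete; see~\cite[Chapter~14]{minsky}.

Fix a machine $M$ in which some states are \emph{marked}. A configuration is a tuple $(x_1,\ldots,x_d)$, where $x_1$ is the state and the other entries are the counters. Let $F_1,\ldots,F_d$ give the next configuration, with a halting configuration left unchanged. Let $R$ be 0 in a halting state and 1 otherwise, and let $U$ be 0 in a marked state and 1 otherwise. By Theorem~\ref{thm:arithmetic} we can construct terms that realise all these functions with a common odd delay $\delta$. Put $D=\delta+4$.

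We use registers $X=(X_0,\ldots,X_{d+1})$, each holding a value. Register $X_0$ holds the origin, and $X_{d+1}$ serves as a brake. Write $Y=(\sigma^2X_0,\ldots,\sigma^2X_d)$ and $Z=\iota^{2\delta}\sigma^2X_0$. One \emph{round} computes two outputs
\[
t=\theta(Z,\tau_R(Y)),\qquad u=\theta(Z,\tau_U(Y)),
\]
and the new registers
\begin{align*}
X'_{d+1}&=X_{d+1}\vee\theta(\iota^8Z,\iota^8\tau_R(Y)),\\
X'_0&=\sigma\nu(\iota^8Z\vee X'_{d+1}),\\
X'_r&=\sigma\nu(\iota^8\tau_{F_r}(Y)\vee X'_{d+1})\qquad(1\leq r\leq d).
\end{align*}
Start from $X^0=(\vN_2,\ldots,\vN_2)$. Let $X^j$ be the registers after $j$ rounds, and let $t_j,u_j$ be the outputs computed from $X^j$. We record the output $t$ by putting
\[
y_0=t_0,\qquad y_1=t_1,\qquad y_j=t_j\vee y_{j-2}\quad(j\geq2).
\]

Let $h$ be the number of steps after which $M$ halts, and define
\[
z_j=1+jD,\qquad g=z_h+\delta,\qquad f_j=\min(j,g+1).
\]
If $M$ does not halt, we take $h=g=\infty$, so that $f_j=j$. If it does, then $g\geq h+2$ and $g\equiv h\pmod 2$, because $\delta$ and $D$ are odd. We call $j$ \emph{locked} if $h$ is finite, $j\geq h$ and $j\equiv h\pmod2$.

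\begin{framed}
\begin{theorem}
\label{thm:rounds}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item For $j\geq1$, every entry of $X^j$ has exponent at least $2f_j+4$.
\item If $j$ is locked, then $y_j=\vO_{2g+1}$. Otherwise $y_j$ has exponent at least $2f_j+6$.
\item For $j\leq h$, the value $\sigma u_j$ has base $\vP$ and odd exponent if $M$ is in a marked state after $j$ steps. It has base $\vO$ and even exponent otherwise.
\item If $M$ halts, then $X^j$ and $y_j$ take finitely many values.
\end{enumerate}
\end{theorem}

As long as $X'_{d+1}$ is bad, it has no effect on the other registers, since $\num z\vee X'_{d+1}=\num z$ for all $z$. By induction and~\eqref{eq:test}, for $j\leq h$ we therefore have
\[
X^j_0=\vN_{2z_j},\qquad X^j_r=\vN_{2(z_j+x_r)}\quad(1\leq r\leq d),
\]
where $(x_1,\ldots,x_d)$ is the configuration after $j$ steps, and $X^j_{d+1}=\vN_{2z_j+2}$ for $1\leq j\leq h$. This gives (a) for $j\leq h$, and with~\eqref{eq:test} it gives (c). For $j<h$ the outputs $t_j=\vN_{2(z_j+\delta+1)}$ are bad and of increasing rank. So $y_j=t_j$, which has exponent at least $2j+6$. This proves the theorem if $M$ does not halt.

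Suppose that $M$ halts. Then $t_h=\vO_{2g+1}$ and $X^{h+1}_{d+1}=\vO_{2g+9}$, and all entries of $X^{h+1}$ have exponent at least $2g+8$. The same lower bound then holds for $X^j$ and $t_j$ for all $j>h$. As $f_j\leq g+1$, this completes (a).

The good value $t_h$ is preferred to the bad value $y_{h-2}$, if that exists, and to every later $t_j$. So $y_j=\vO_{2g+1}$ for all locked $j$. The value $y_{h-1}$, if it exists, is bad with rank less than $2g+8$, so $y_{h+1}=t_{h+1}$. By (F1), the values $y_{h+1},y_{h+3},\ldots$ all have exponent at least $2g+8$. This completes (b).

For $j>h$ the register $X^j_{d+1}$ stays good, with rank at most $2g+10$. So does its join with any value, and hence all entries of $X^j$ have exponent at most $2g+10$. Thus there are finitely many different $X^j$, and so finitely many different $t_j$ and joins of these. This proves (d). \qed
\end{framed}

\subsection{Gates and moves}
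\label{sec:gates}

We now describe a list of \emph{gates} $1,\ldots,m$ and a set of \emph{arcs} $(p,q)$ with $p\neq q$. There will be a copy of the list in every \emph{layer} $j\geq0$. An arc $(p,q)$ makes gate $q$ an option of gate $p$. It refers to the same layer if $q<p$, and to the preceding layer if $q>p$. Arcs of the second kind have no effect in layer 0. The list has three parts, in the following order.

\begin{itemize}
\item Four \emph{constant gates} $c_1,c_2,c_3,c_4$. Gate $c_1$ has no arcs, $c_2$ has an arc to $c_1$, $c_3$ has an arc to $c_2$, and $c_4$ has arcs to $c_2$ and $c_3$.

\item The \emph{circuit}. It begins with one \emph{input gate} for each register $X_r$, which is meant to hold $\sigma X_r$. Each further gate has arcs to one or two earlier gates of the circuit, and is meant to hold the bracket $[\,\cdot\,]$ of their values. Since $\sigma x=[x]$ and $x\vee y=[[[x,y]]]$, we can choose these further gates so that they include gates holding $t$, $\sigma u$ and $X'_0,\ldots,X'_{d+1}$. The input gate for $X_r$ has arcs to $c_4$ and to the gate holding $X'_r$.

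\item Three \emph{latch gates} $\ell_1,\ell_2,\ell_3$. Gate $\ell_1$ has arcs to the gate holding $t$ and to $\ell_2$. Gate $\ell_2$ has an arc to $\ell_3$, and $\ell_3$ has an arc to $\ell_1$.
\end{itemize}

In particular, $c_2$ is gate 2 and $\ell_3$ is gate $m$. The \emph{intended value} of a circuit gate in layer $j$ is the value it is meant to hold when $X=X^j$. Its exponent is at least $2f_j+2$, by Theorem~\ref{thm:rounds}(a) and the choice of $X^0$. With $f=f_j$ and $y_{-1}=\vO_0$, the intended values of the other gates in layer $j$ are
\begin{center}
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
$c_1$ & $c_2$ & $c_3$ & $c_4$ & $\ell_1$ & $\ell_2$ & $\ell_3$\\
\hline
$\vO_{2f}$ & $\vN_{2f+1}$ & $\vO_{2f+1}$ & $\vN_{2f+2}$ & $\sigma y_j$ & $y_{j-1}$ & $\sigma^2y_j$\\
\hline
\end{tabular}
\end{center}
If $j$ is locked, the intended values of $\ell_1$ and $\ell_3$ are $\vP_{2g+1}$ and $\vN_{2g+1}$. From the table, Theorem~\ref{thm:rounds}(b) and $f_{j+1}\leq\min(f_j+1,g+1)$ we obtain:
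\begin{equation}
\label{eq:goodgates}
\text{every good intended value in layer $j$ has rank at least }2f_{j+1}.
\end{equation}

To place the gates, put $T=30\cdot4^m$ and $w_p=30\cdot4^p-7$, so that $w_m=T-7$. The heap $jT+x$ with $0\leq x<T$ has \emph{layer} $j$ and \emph{offset} $x$. The heap at offset $w_p$ is gate $p$ of its layer. The heaps at offsets $0,1,2,3$ form the \emph{head} of the layer. Those at offsets $0,1,3$ are the \emph{anchors}, and the one at offset 2 is the \emph{spare}. All remaining heaps are \emph{fillers}.

\begin{framed}
\begin{definition}
\label{def:S}
The subtraction set of $M$ is $S=S_1\cup S_2\cup S_3$, where
\begin{align*}
S_1&=\{s : 4\leq s\leq T-4,\ s\bmod30\notin\{0,7,8,10\}\}\\
&\qquad\setminus\{w_p-i : 1\leq p\leq m,\ 0\leq i\leq3\},\\
S_2&=\{(w_p-w_q)\bmod T : (p,q)\text{ is an arc}\},\\
S_3&=\{\beta+7,\ \beta+T+7,\ \beta+T-w_2 : \beta\in\{0,1,3\}\}.
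\end{align*}
\end{definition}
\end{framed}

The idea is that every filler sees a good anchor and is therefore bad, so that the gates can ignore it. The anchors are regenerated from $c_2$, with an exponent that rises from layer to layer. If $M$ halts, the latch stores a value until the anchors reach its exponent, and from then on it holds them there.

\begin{framed}
\begin{theorem}
\label{thm:sees}
In the game of Definition~\ref{def:S}, a heap in layer $j$ sees only heaps in layers $j-2$, $j-1$ and $j$. Moreover, the following hold, where references to negative layers are to be omitted.
\begin{enumerate}[label=(\alph*)]
\item A gate sees the gates prescribed by its arcs, and otherwise only fillers.
\item An anchor in layer $j$ sees $c_2$ in layer $j-1$, $\ell_3$ in layers $j-1$ and $j-2$, and otherwise only fillers. No other heap in layer $j$ sees a gate in layer $j-2$.
\item Every filler sees an anchor of its own layer. The spare sees $c_2$ in the preceding layer.
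\item Every gate sees the filler at offset $4$ of its own layer. This filler sees $c_2$ and $\ell_3$ in the preceding layer, and no head of an earlier layer.
\item Every gate except $\ell_3$ sees the filler at offset $T-19$ of the preceding layer. This filler in turn sees $\ell_3$ in the layer before its own, and no head of a layer before its own.
\item Two consecutive moves remove at most $2T+20$, and never exactly $2T$.
\end{enumerate}
\end{theorem}

All residues below are taken modulo 30. We have $\min S=4$, and the only moves greater than $T-4$ are $T+7$, $T+8$ and $T+10$. This gives the first claim. The moves in $S_2$ have residue 0, and those in $S_3$ have residue 7, 8 or 10. As $w_p\equiv23$, the set $S_1$ contains every $s$ with $4\leq s\leq T-4$ whose residue is outside
\[
H=\{0,7,8,10,20,21,22,23\}.
\]

(a) The distances $w_p-i$ from a gate to the head of its own layer are not in $S$, and earlier heads are more than $T+10$ away. The distance between two gates has residue 0. So a move from gate $p$ to gate $q$ lies in $S_2$, say for the arc $(p',q')$. As it lies strictly between 0 and $T$, we have $p\neq q$, and
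\[
4^p+4^{q'}\equiv4^{p'}+4^q\pmod{4^m}.
\]
The two sides are equal or differ by $4^m$. The latter is impossible, because a sum of two powers of 4 and a sum of three have different digit sums in base 4. Hence $\{p,q'\}=\{p',q\}$ as multisets, and so $(p,q)=(p',q')$. The move ends in the same layer if $q<p$, and in the preceding layer if $q>p$.

(b) The distance between two head heaps is within 3 of a multiple of $T$, so it is not in $S$. The distance from the anchor at offset $\beta$ to a gate has residue $\beta+7$. The only moves with this residue are the three listed for $\beta$ in $S_3$, and they lead to the stated gates. The distance from offset $x$ in layer $j$ to gate $q$ in layer $j-2$ is $2T+x-w_q\geq T+7+x$. It lies in $S$ only if $q=m$ and $x\in\{0,1,3\}$.

(c) Let $x$ be the offset of a filler. If $x\leq6$, then $x\in S_1$. If $x\geq T-3$, then $x-3\in S_1$. In the remaining cases $x$, $x-1$ and $x-3$ lie between 4 and $T-4$. If none of them is in $S_1$, then all three have residues in $H$, which forces $x\equiv23$. But such an $x$ is missing from $S_1$ only if it is the offset of a gate. The spare uses the move $T+2-w_2$, of residue 9.

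(d) The moves are $w_p-4$, $T+4-w_2$ and $11$, of residues 19, 11 and 11. None of $T+1,\ldots,T+4$ is a move, and heads further back are out of reach.

(e) The moves are $w_p+19$ and $T-12$, of residues 12 and 18. The first is less than $T-4$ since $w_p<T/4$ for $p<m$. Earlier heads are at least $2T-22>T+10$ away from the filler.

(f) The largest move is $T+10$. If two moves add up to $2T$, then one is $T+7$, $T+8$ or $T+10$. The other is then $w_m$, $w_m-1$ or $w_m-3$, and none of these is in $S$. \qed
\end{framed}

\subsection{The values of the heaps}

We can now show that the game behaves as intended.

\begin{framed}
\begin{theorem}
\label{thm:values}
In the game of Definition~\ref{def:S}, the following hold for every layer $j$, where $f=f_j$.
\begin{enumerate}[label=(\alph*)]
\item If $j=0$, the heaps of the head have value $\vP_0$. If $j\geq1$, the anchors have value $\vO_{2f-1}$, and the spare is either bad or has a value $\vO_{2i-1}$ with $i\geq f$.
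\item Every filler is $f$-weak.
\item Every gate has its intended value.
\end{enumerate}
\end{theorem}

We use induction on the heap size. The head of layer 0 has no moves. Every filler in layer 0 sees it, and so has value $\vN_0$. For the other heaps, the induction hypothesis has two consequences that we use repeatedly. First, all smaller fillers are $f$-weak, and in particular bad. Second, a good value at a smaller heap that is not a gate is either $\vP_0$ in layer 0 or has base $\vO$.

Call $j$ \emph{held} if it is locked and $j>g$. As $g\equiv h\pmod2$, this implies $j\geq g+2$. The rest of the proof has five steps.

\begin{enumerate}[label=\textbf{\Roman*)},leftmargin=*]

\item \emph{Anchors, for $j\geq1$.} By Theorem~\ref{thm:sees}(b), the only options that can be good are $c_2$ in layer $j-1$ and $\ell_3$ in layers $j-1$ and $j-2$. The first has value $\vN_{2f-1}$ if $j\leq g+1$, and $\vN_{2f+1}$ otherwise. By Theorem~\ref{thm:rounds}(b), each of the other two has value $\vN_{2g+1}$ or has exponent at least $2f+2$. If $j\geq g+2$, then one of $j-1$ and $j-2$ is locked, and there $\ell_3$ has value $\vN_{2g+1}=\vN_{2f-1}$. So in all cases $\vN_{2f-1}$ occurs and is the only best value. By (F2), the anchor has value $\vO_{2f-1}$.

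\item \emph{The spare and the fillers, for $j\geq1$.} By Theorem~\ref{thm:sees}(c), such a heap has a good option. Let $2i$ be the least rank of a good option. By (F2), the heap has one of the bad values $\vN_{2i}$ and $\vP_{2i-1}$, unless all its best options have value $\vN_{2i-1}$. In that case its value is $\vO_{2i-1}$ and those options are gates. They lie in layer $j-1$ or $j$ by Theorem~\ref{thm:sees}(b), so $i\geq f$ by~\eqref{eq:goodgates}. This settles the spare.

A filler sees an anchor of value $\vO_{2f-1}$. Hence $i\leq f$, and if $i=f$ then this anchor is among the best options. So the exceptional case does not occur, and the filler is $f$-weak.

\item \emph{Every gate in layer $j$ sees a filler of value $\vN_{2f}$, except possibly $\ell_3$ when $j$ is held.} For $j=0$ this is clear.

Suppose that $j\geq1$ is not held, and consider the filler at offset 4 of layer $j$. By Theorem~\ref{thm:sees}(b) and (d), its good options lie in the head of layer $j$ or are gates of layer $j-1$. They all have rank at least $2f$. One of them is an anchor, with value $\vO_{2f-1}$. Another has value $\vN_{2f-1}$: this is $c_2$ if $j\leq g+1$, and it is $\ell_3$ if $j\geq g+2$, since then $j-1$ is locked. So the filler has value $\vN_{2f}$.

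Suppose that $j$ is held, so that $f_{j-1}=f=g+1$. Consider the filler at offset $T-19$ of layer $j-1$. By Theorem~\ref{thm:sees}(b) and (e), its good options lie in the head of layer $j-1$ or are gates of layers $j-2$ and $j-1$. Again they all have rank at least $2f$. They include an anchor, and $\ell_3$ in the locked layer $j-2$, which has value $\vN_{2f-1}$. So this filler has value $\vN_{2f}$.

\item \emph{Gates, apart from $\ell_3$ in a held layer.} By step III and Theorem~\ref{thm:sees}(a), such a gate behaves as if it had the options given by its arcs and one further option $\vN_{2f}$. The constant gates therefore have the values
\begin{align*}
[\vN_{2f}]&=\vO_{2f}, & [\vO_{2f},\vN_{2f}]&=\vN_{2f+1},\\
[\vN_{2f+1},\vN_{2f}]&=\vO_{2f+1}, & [\vN_{2f+1},\vO_{2f+1},\vN_{2f}]&=\vN_{2f+2}.
\end{align*}

In layer 0, the input gate for $X_r$ has value $[\vN_2,\vN_0]=\sigma X^0_r$. In a later layer it has value $[X^j_r,\vN_{2f+2},\vN_{2f}]=\sigma X^j_r$, by Theorem~\ref{thm:rounds}(a) and (F3). The arcs of the other circuit gates lead to values of exponent at least $2f+2$, so by (F3) the further option has no effect on them.

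The arcs of $\ell_1$ lead to $t_j$ and, for $j\geq1$, to $y_{j-2}$. For $j=1$ the latter is the $1$-weak value $\vO_0$. The value $y_j$ is good or has exponent greater than $2f$, so $\ell_1$ has value $\sigma y_j$.

In layer 0, gate $\ell_2$ has value $[\vN_0]=\vO_0$. In a later layer its arc leads to $\sigma^2y_{j-1}$, which is the good value $\vN_{2g+1}$ or has exponent greater than $2f$. So $\ell_2$ has value $y_{j-1}$.

The arc of $\ell_3$ leads to $\sigma y_j$. As $j$ is not held, either $j$ is not locked or $j\leq g$. In both cases the exponent of $y_j$ is greater than $2f$, so $\ell_3$ has value $\sigma^2y_j$.

\item \emph{The gate $\ell_3$ in a held layer.} Here $f=g+1$, and the arc leads to $\vP_{2g+1}$. We claim that no filler seen by $\ell_3$ has value $\vN_{2g+2}$. All these fillers are then bad with rank at most $2g+1$, so $\ell_3$ has value $\sigma\vP_{2g+1}=\vN_{2g+1}$, as intended.

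Suppose that some filler seen by $\ell_3$ has value $\vN_{2g+2}$. It has a good option, so by (F2) it sees a heap of value $\vN_{2g+1}$ or $\vP_{2g+2}$. That heap must be a gate. Its distance from $\ell_3$ is a multiple of 30, and hence less than $2T$ by Theorem~\ref{thm:sees}(f). It therefore lies in layer $j-1$, or in layer $j$ before $\ell_3$.

However, $f_{j-1}=f_j=g+1$ and $j-1$ is not locked. Among these gates, the only values of exponent at most $2g+2$ are thus $\vO_{2g+2}$ at $c_1$, $\vO_{2g+1}$ at $\ell_2$ in layer $j-1$, and $\vP_{2g+1}$ at $\ell_1$ in layer $j$. This is a contradiction, and the induction is complete. \qed
\end{enumerate}
\end{framed}

\section{Periodicity results}
\label{sec:results}

We begin with the part of periodicity that holds for every subtraction game.

\begin{framed}
\begin{theorem}
\label{thm:levels}
Let $S$ be a finite subtraction set and let $e\geq0$ be even. Replace every value of exponent greater than $e$ in the sequence $v_S$ by a symbol $*$. The resulting sequence is ultimately periodic, and a preperiod and period can be computed from $S$ and $e$. In particular:
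\begin{enumerate}[label=(\alph*)]
\item each simple value occurs on an ultimately periodic set of heap sizes, which can be computed;
\item $v_S$ is ultimately periodic if and only if its exponents are bounded.
\end{enumerate}
\end{theorem}

Call a value \emph{small} if its exponent is at most $e$, and \emph{large} otherwise. Small values have rank at most $e+1$, and large values have rank at least $e+1$. Let $X$ be the set of values of the options of a heap. If $X$ contains no large value, then $[X]$ is determined by the small ones. If $X$ contains a small good value, then that value has rank at most $e$, because $e$ is even. It is preferred to every large value, so again $[X]$ is determined by the small members of $X$. In the remaining case, $X$ contains a large value and all its small values are bad. Then some large value is among the best members, and $[X]$ is large by (F1).

So, with $k=\max S$, each symbol from index $k$ onwards is a fixed function of the $k$ symbols before it. There are only $3e+4$ symbols. Hence some block of $k$ consecutive symbols recurs, we can find such a block, and the sequence is periodic from there on. Statements (a) and (b) follow by taking $e$ large enough. \qed
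\end{framed}

The parity of $e$ matters. For example, $[\vN_1,\vP_2]=\vN_2$ while $[\vN_1,\vP_4]=\vO_1$, so the argument fails for $e=1$.

By~\eqref{eq:share}, a value replaced by $*$ gives each player a share within $2^{-e}$ of $1/3$. The sequence of shares can thus be approximated uniformly, to any precision, by an ultimately periodic sequence that we can compute. In particular, the average share of each player over the heaps $0,\ldots,n$ converges to a computable real number. Our main theorem shows that the exact behaviour is nevertheless out of reach.

\begin{framed}
\begin{theorem}
\label{thm:main}
From a counter machine one can compute a finite subtraction set $S$ with the following properties under prudent three-player play.
\begin{enumerate}[label=(\alph*)]
\item If the machine halts, then $v_S$ is ultimately periodic, and its largest exponent exceeds the number of steps that the machine takes.
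\item If the machine does not halt, then the game is asymptotically fair. Moreover, neither the sequence of bases of $v_S$, nor the set of heap sizes at which the first player's share exceeds $1/3$, is ultimately periodic.
\end{enumerate}
\end{theorem}

We first add two counters to the machine. Before each of its original steps, the new machine $M$ increments the first new counter, transfers its contents to the second one and back, one unit at a time, and passes through a marked state. No other states are marked. Then $M$ halts if and only if the original machine does, and it takes at least as many steps. If it does not halt, it visits marked states infinitely often, with gaps tending to infinity. Let $S$ be the subtraction set of $M$ from Definition~\ref{def:S}. Every step of this construction is effective.

(a) Suppose that $M$ halts. By Theorems~\ref{thm:rounds}(d) and~\ref{thm:values}(c), the gates take finitely many values. Every other heap outside layer 0 sees an anchor or a gate $c_2$. This is a good option of rank at most $2g+4$, so the heap has exponent at most $2g+4$ by (F2). The exponents are therefore bounded, and $v_S$ is ultimately periodic by Theorem~\ref{thm:levels}(b). Gate $\ell_3$ in layer $h$ has exponent $2g+1>h$.

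(b) Suppose that $M$ does not halt, so that $f_j=j$. The gates in layer $j$ have exponent at least $2j$. For $j\geq2$, every other heap in layer $j$ has a good option. By Theorem~\ref{thm:values} and~\eqref{eq:goodgates}, all good values in layers $j-2$, $j-1$ and $j$ have rank at least $2j-4$. So the heap has exponent at least $2j-5$ by (F2), and the game is asymptotically fair.

Let $p$ be the gate that holds $\sigma u$. By Theorem~\ref{thm:rounds}(c), the value $v_S(jT+w_p)$ has base $\vP$ and odd exponent if $M$ is in a marked state after $j$ steps, and has base $\vO$ and even exponent otherwise. By~\eqref{eq:share}, the first player's share exceeds $1/3$ in the first case and not in the second. The set of marked times is not ultimately periodic. Since ultimate periodicity passes to arithmetic progressions, the last statement follows. \qed
\end{framed}

Applying (b) to a machine that never halts gives a finite subtraction game whose values are not even arithmetic periodic. We can also locate the two decision problems exactly.

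\begin{framed}
\begin{theorem}
\label{thm:undecidable}
For prudent three-player play, with a finite subtraction set $S$ as input:
\begin{enumerate}[label=(\alph*)]
\item whether $v_S$ is ultimately periodic is undecidable, and is $\Sigma^0_1$-complete;
\item whether the game is asymptotically fair is undecidable, and is $\Pi^0_1$-complete;
\item whether $v_S$ is arithmetic periodic is undecidable;
\item no computable function of $S$ bounds the exponents of all ultimately periodic $v_S$.
\end{enumerate}
\end{theorem}

An ultimately periodic sequence is arithmetic periodic, and its game is not asymptotically fair. An arithmetic periodic sequence has ultimately periodic bases. So, for the games of Theorem~\ref{thm:main}, ultimate periodicity, arithmetic periodicity and the failure of asymptotic fairness are each equivalent to halting. This proves (c) and the hardness in (a) and (b). A bound as in (d) would bound the running time of every halting machine, and so decide the halting problem.

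The sequence $v_S$ is ultimately periodic if and only if some block of $\max S$ consecutive values recurs, which is a $\Sigma^0_1$ condition. The game is asymptotically fair if and only if, for every even $e$, the sequence of Theorem~\ref{thm:levels} eventually consists of the symbol $*$ alone. This can be decided for each $e$, so the condition is $\Pi^0_1$. \qed
\end{framed}

\section{Conclusions and further research}
\label{sec:conclusions}

Prudent play was introduced to make the values of three-player games manageable, and it leaves only three values for each exponent. We have shown that these values are still rich enough for a single heap to carry out any counter machine computation. Every question about the heaps on which one given simple value occurs can be answered from a computable periodic pattern. But no algorithm decides whether a game uses finitely many values, or whether its shares tend to $1/3$.

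Our subtraction sets are very large, while the examples in Section~\ref{sec:subtraction} are all arithmetic periodic. We do not know the least number of moves that allows aperiodic values, or whether Theorem~\ref{thm:undecidable} remains true when the number of moves is bounded.

The proofs use the way in which Rule~\ref{rule:prudent} merges ties, which depends on the values of the best options and not on how many there are. It would be interesting to know what happens when players instead choose uniformly at random among all their best moves. Finally, the operations of Section~\ref{sec:simulation} are available in any prudent three-player game. Whether comparable networks can be built on a Clobber board, the example studied in~\cite{ek}, remains open.

\end{document}
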